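# A Sample Efficient Alternating Filtering Algorithm for Contrastive Learning from Mismatched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contrastive learning from $n$ Gaussian pairs in $\mathbb R^d\times\mathbb R^d$, of which only a fraction $\eta$ are correctly matched. The target is the cross-covariance of a matched pair. It has rank $r$ and squared Frobenius norm of order $\mu$. Existing analyses of data filtering start from an accurate teacher, and training that teacher on unfiltered data takes about $dr/(\eta^2\mu)$ pairs. We give a polynomial-time algorithm that alternates between filtering and refitting and needs only
$$O\Big(\frac{dr}{\eta\mu}+\frac1{\eta^2}\min\Big\{\frac{dr}{\mu},\frac{d^2}{\mu^2}\Big\}\Big)$$
pairs. The saving can be a factor of $d$. When $\mu\gtrsim\log(1/\eta)$, the algorithm attains the minimax rate of a learner who is told which pairs are matched. We prove that the first term is necessary for every estimator. We also prove that the second is necessary for low-degree polynomials, up to polylogarithmic factors, when $\mu\le d/\mathrm{polylog}(d)$.

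## 1 Introduction

Multimodal contrastive learning aligns two views of an object, such as an image and its caption (Radford et al., 2021). Training pairs are collected automatically, and many of them do not match. A common remedy is to score the pairs with a teacher model, discard those with low scores, and train again (Gadre et al., 2023; Fang et al., 2024).

In the Gaussian model of this task, a matched pair has law
$$(x,y)\sim G_K:=\mathcal N\left(0,\begin{pmatrix}I&K\\K^\top&I\end{pmatrix}\right).\tag{1}$$
The singular values of $K\in\mathbb R^{d\times d}$ are the canonical correlations. Its singular vectors give the two linear encoders and their alignment. Write $\|\cdot\|$ for the operator norm. We assume that $K$ belongs to
$$\mathcal K:=\{K\in\mathcal R:\ \mu\le\|K\|_F^2\le4\mu\},\qquad \mathcal R:=\{A:\ \operatorname{rank}A\le r,\ \|A\|\le0.9\}.$$
Thus $0<\mu\le r\le d$, and the mutual information between the two views is of order $\mu$. We measure error in Frobenius norm.

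When only a fraction $\eta$ of the pairs follow (1), two sample sizes govern the problem:
$$n_{\rm stat}:=\frac{dr}{\eta\mu},\qquad n_{\rm comp}:=\frac1{\eta^2}\min\Big\{\frac{dr}{\mu},\frac{d^2}{\mu^2}\Big\}.\tag{2}$$
Our contributions are as follows.

- We give a polynomial-time algorithm that learns $K$ from $O(n_{\rm stat}+n_{\rm comp})$ pairs, with no logarithmic factors (Theorem 1). To our knowledge, this is the first guarantee for filtering at sample sizes too small to train an accurate teacher on the unfiltered data.
- Its squared error is $O(dr(\eta+e^{-c\mu})/(\eta^2n))$. A minimax lower bound has the same form, with a different constant in the exponent (Proposition 1).
- We prove that low-degree polynomials learn almost nothing below $n_{\rm comp}$, up to polylogarithmic factors (Theorem 2). Exhaustive trimming succeeds from $O(n_{\rm stat})$ pairs when $\mu\gtrsim\log(1/\eta)$ (Proposition 2), so this barrier is computational.

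Our starting point is the work of Barik, Krishna and Tan (2024) on robust phase retrieval. They observe that corruption independent of the covariates rescales the population minimizer of a nonconvex loss without rotating it. They then alternate an oracle for that loss with a trimming step. We transfer these two ideas to mismatched pairs, where almost all of the data may be corrupted. We do not use their theorems.

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

## 2 Solving the Alignment Problem

When every pair is matched, there are two standard approaches.

**Spectral formulations.** Canonical correlation analysis (Hotelling, 1936) takes the singular value decomposition of the whitened sample cross-covariance. Ma and Li (2020) give its minimax rates. In model (1), truncation to rank $r$ has squared error $O(dr/n)$.

**Contrastive formulations.** Linear encoders $W_1,W_2\in\mathbb R^{r\times d}$ give a pair the score $x^\top Ay$, where $A=W_1^\top W_2$. A contrastive loss raises the scores of observed pairs and lowers those of shuffled pairs. This problem is nonconvex. Nakada et al. (2023) show that, for a regularized linear loss, it is also solved by a singular value decomposition.

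## 3 Alignment With Mismatched Pairs

**Definition 1 (Mismatch model).** Let $\eta\in(0,1/2]$. Draw independent hidden labels $\sigma_i\sim\mathrm{Bernoulli}(\eta)$. Given the labels, draw the pairs independently, with $(x_i,y_i)\sim G_K$ if $\sigma_i=1$ and $(x_i,y_i)\sim G_0$ otherwise. Each pair therefore has law
$$P_K:=\eta G_K+(1-\eta)G_0.$$

We first record what no estimator can do.

**Proposition 1 (Statistical limit).** Let $d\ge C$ and $\mu\le cr$. For every estimator $\hat K$ there is a $K\in\mathcal K$ such that, with probability at least $1/2$,
$$\|\hat K-K\|_F^2\ge c\min\Big\{\mu,\ \frac{dr\,(\eta+e^{-C\mu})}{\eta^2n}\Big\}.$$
The weaker bound $c\min\{\mu,dr/(\eta n)\}$ holds even if the labels are revealed.

We call $dr/(\eta n)$ the *known-label rate*. Proposition 1 shows that small relative error requires $n\gtrsim n_{\rm stat}$. It also shows that, as $\eta\to0$, the known-label rate requires $\mu\gtrsim\log(1/\eta)$.

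Nakada et al. (2023) analyze contrastive learning on unfiltered noisy pairs. In our notation, that approach has squared error $O(dr/(\eta^2n))$.

The closest work is by Pareek, Oh and Du (2025), who study one round of filtering in a factor model. They show that the unfiltered error scales as $1/(\eta\sqrt n)$. Filtering improves it to $1/\sqrt{\eta n}$ for large $\eta$ and to $1/\sqrt n$ for small $\eta$. Their analysis starts from an accurate teacher. Their error concerns the two factor subspaces, which are also visible in the marginals, so it does not conflict with Proposition 1. Corollary 1 below treats the full alignment in that model.

Related work on regression treats a small proportion of mismatches (Slawski, Ben-David and Li, 2020). For scalar responses with few inliers, Diakonikolas et al. (2025) give evidence that efficient algorithms need a number of samples quadratic in the inverse inlier fraction. These results leave the following question open.

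**Problem 1 (The power of filtering).** How many pairs does an efficient algorithm need to learn $K$? Must it first collect enough pairs to train an accurate teacher, and can it reach the known-label rate?

## 4 Alternating Filtering Algorithm

The algorithm rests on two observations.

### 4.1 The unfiltered fit

Mismatches only rescale the signal, since $\mathbb E_{P_K}xy^\top=\eta K$. Hence $M=(\eta n)^{-1}\sum_ix_iy_i^\top$ is unbiased for $K$. Our nonconvex oracle is
$$\Pi(M)\in\arg\min_{A\in\mathcal R}\|A-M\|_F.$$
It keeps the top $r$ singular values of $M$ and clips them at $0.9$.

The noise in $M$ has Frobenius norm about $d/(\eta\sqrt n)$. For $M$ to be close to $K$, this must be below $\sqrt\mu$. Filtering needs much less. The score $x^\top My$ of a fresh pair has mean about $\|K\|_F^2$ if the pair is matched and mean zero otherwise. Its standard deviation is about $\|M\|_F$. So the scores separate once the noise is below $\mu$, which happens at $n\approx d^2/(\eta^2\mu^2)$.

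At this sample size, the cosine between $M$ and $K$ is only about $\mu^{-1/2}$. A teacher can thus be almost orthogonal to the truth and still filter well. This is consistent with the finding of Fang et al. (2024) that a network's value as a filter is distinct from its downstream accuracy. When $r\mu>d$, we use this effect by leaving the early teachers untruncated.

### 4.2 Filtering the mismatched pairs

The mismatched pairs that survive a filter are those that agree with the teacher. If they outnumber the matched pairs, a plain refit mostly reproduces the teacher.

We remove this bias by passing the negative pairs through the same filter and subtracting them. The mismatched component then cancels exactly in expectation. The negatives are drawn from $P_R$ for a reference matrix $R$. For $R=0$ they are distributed as shuffled pairs. Later we take $R$ to be the current estimate, which also corrects for the matched pairs that the filter rejects.

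**Algorithm 1: CONTRAST$(A,R,m)$**

*Input:* a teacher $A$ or the symbol $\varnothing$, a reference $R\in\mathcal R$, and a batch size $m$.

1. Take $m$ unused data pairs $(x_i,y_i)$. Draw $m$ independent pairs $(x_i',y_i')\sim P_R$.
2. Set $w(x,y)=\mathbf 1\{x^\top Ay\ge\mu/2\}$. If $A=\varnothing$, set $w\equiv1$.
3. Return
$$M=R+\frac1{\eta m}\sum_{i=1}^m\big[w(x_i,y_i)\,x_iy_i^\top-w(x_i',y_i')\,x_i'y_i'^\top\big].$$

For $R=0$, the matrix $\Pi(M)$ minimizes a regularized linear contrastive loss on the retained positive and negative pairs.

**Algorithm 2: ALT-FILTER**

*Input:* $n$ pairs. *Parameters:* $\eta,r,\mu$, and large absolute constants $\mu_0,L$.

1. If $\mu<\mu_0$, return $\Pi(\mathrm{CONTRAST}(\varnothing,0,n))$.
2. Set $n_0=\lceil L(n_{\rm stat}+n_{\rm comp})\rceil$, $\Lambda=\log(e\min\{1/\eta,\mu\})$, $T=\lceil\log_2\Lambda\rceil$ and $A=\varnothing$.
3. If $r\mu>d$, then for $t=0,\dots,T$ set $A\leftarrow\mathrm{CONTRAST}(A,0,\lceil2^{-t}n_0\rceil)$.
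4. Set $K_0=\Pi(\mathrm{CONTRAST}(A,0,n_0))$.
5. Set $J=\lfloor\log_2(n/n_0)\rfloor-2$. For $j=1,\dots,J$, set $K_j=\Pi(\mathrm{CONTRAST}(K_{j-1},K_{j-1},2^jn_0))$.
6. Return $\hat K=K_J$.

Line 3 is analogous to the repeated degree thresholding that Dekel, Gurel-Gurevich and Peres (2014) use for planted cliques. Line 5 follows the pattern of sample-splitting EM (Balakrishnan, Wainwright and Yu, 2017). Earlier analyses of iterative trimming include Bhatia, Jain and Kar (2015) and Shen and Sanghavi (2019).

## 5 Main Theoretical Result

**Theorem 1.** Let $K\in\mathcal K$ and $n\ge C(n_{\rm stat}+n_{\rm comp})$. Algorithm 2 uses $O(nd^2)$ arithmetic operations and $O(\log n)$ singular value decompositions. With probability at least $1-Ce^{-\sqrt d}\log n$,
$$\|\hat K-K\|_F^2\le C\,\frac{dr\,(\eta+e^{-c\mu})}{\eta^2n}.\tag{3}$$

We make three remarks.

1. The right side of (3) is at most $C\mu(n_{\rm stat}+n_{\rm comp})/n$, because $\max\{1,r\mu/d\}e^{-c\mu}\le C$. So the stated sample size gives small relative error for every rank and signal strength.
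2. If $\mu\ge C\log(1/\eta)$, then (3) is the known-label rate.
3. Suppose $r=d$ and $\mu\asymp d$. The unfiltered fit needs order $d/\eta^2$ pairs, while Theorem 1 needs order $d/\eta+1/\eta^2$. For all $\eta\ge1/d$, this is the same order as with known labels. At $\eta=1/d$, the requirement falls from $d^3$ to $d^2$.

The sample size guarantee does not need exact whitening.

**Corollary 1 (Unknown marginals).**

(a) Suppose matched and mismatched pairs share unknown marginal covariances $\Sigma_x,\Sigma_y\preceq I$, and matched pairs have cross-covariance $K\in\mathcal K$. A variant of Algorithm 2 satisfies Theorem 1 with $Ce^{-c\mu}$ added to (3).

(b) Consider the factor model $x=(Uz+\xi)/\sqrt2$, $y=(Vz'+\xi')/\sqrt2$. Here $U,V\in\mathbb R^{d\times r}$ have orthonormal columns, and $z,z',\xi,\xi'$ are standard Gaussian. They are independent, except that $z'=z$ in a matched pair. Suppose $n\ge C(d+r/\eta+1/\eta^2)$ and $r\ge C\log n$. Then $K=UV^\top/2$ can be estimated in polynomial time with
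$$\|\hat K-K\|_F^2\le C\Big(\frac{dr}n+\frac{r^2}{\eta n}\Big)$$
and failure probability at most $Ce^{-\sqrt r}\log n$.

For comparison, the unfiltered fit in the model of part (b) needs order $d/\eta^2$ pairs.

## 6 Proof Sketch of Theorem 1

We first show that lines 3 and 4 reach a neighborhood of $K$. We then show that line 5 contracts within it. Complete proofs are in Appendix A.

### 6.1 From a Weak Teacher to an Accurate One

We track how well a teacher separates the two kinds of pairs, since its distance to $K$ is large at first.

**Definition 2.** A matrix $A$ has *margin* $E$ for $K$ if
$$\langle A,K\rangle\ge\tfrac34\mu,\qquad\|A\|_F^2\le\mu^2/E,\qquad\|A\|\le\mu/E.$$

**Lemma 1.** Let $\|K\|\le1$. If $A$ has margin $E$ for $K$, its filter satisfies
$$\max\{G_0(w=1),\,G_K(w=0)\}^{1/2}\le2e^{-c_1E}$$
for an absolute constant $c_1>0$.

For a fixed filter $w$, define
$$q=\eta+G_0(w=1)^{1/2},\qquad\Phi(H)=\mathbb E_{G_H}[(1-w)xy^\top].$$

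**Lemma 2.** The output of Algorithm 1 is $M=K+B+N$, where $B=\Phi(R)-\Phi(K)$ and $\mathbb EN=0$. Moreover:

(a) With probability at least $1-e^{-d}$,
$$\|N\|^2\le Cd\,(q+d/m)/(\eta^2m).$$

(b) If $R=0$, $\mu\ge1$ and $\eta m\ge\sqrt d$, then with probability at least $1-4e^{-\sqrt d}$,
$$|\langle N,K\rangle|\le C\mu\Big(\frac{\sqrt d}{\eta m}+\frac{qd^2}{\eta^2m\mu^2}\Big)^{1/2}.$$

(c) Let $R=0$. Then $\|K+B\|\le2$. If $A=\varnothing$, then $B=0$. If $A$ has margin $E$ and $\mu\ge1$, then $\|B\|_F\le Ce^{-c_1E}\sqrt\mu$.

A margin $E$ thus reduces the variance of the next fit exponentially in $E$, down to a floor set by $\eta$. This lets us double the margin while halving the batch size.

**Lemma 3.** Let $\mu\ge\mu_0$. With probability at least $1-C(T+2)e^{-\sqrt d}$, line 4 returns $K_0$ with $\|K_0-K\|_F\le\sqrt\mu/10$.

### 6.2 Convergence to the Ground Truth

Near $K$, using the teacher as the reference makes the bias proportional to the current error. Put $c_2=c_1/10$ and $q_*=\eta+e^{-c_2\mu}$.

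**Lemma 4.** Let $\mu\ge\mu_0$, $A\in\mathcal R$ and $\|A-K\|_F\le\sqrt\mu/10$. Then $A$ has margin $\mu/5$, its filter has $q\le q_*$, and
$$\|\Phi(A)-\Phi(K)\|_F\le e^{-c_2\mu}\|A-K\|_F.$$

**Lemma 5.** Let $\mu\ge\mu_0$, $K_0\in\mathcal R$, $\|K_0-K\|_F\le\sqrt\mu/10$ and $n\ge8n_0$. Suppose
$$\frac d\eta\le n_0\le\frac{3Ldr}{\eta^2\mu},\qquad\frac{drq_*}{\eta^2n_0}\le\frac{2\mu}L.\tag{4}$$
Then, with probability at least $1-Je^{-d}$, line 5 returns $K_J$ with $\|K_J-K\|_F^2\le Cdrq_*/(\eta^2n)$.

Theorem 1 follows from Lemmas 3 and 5 once (4) is checked.

## 7 The Limits of Efficient Filtering

With unlimited computation, the term $n_{\rm comp}$ can be avoided. Consider the analogue of the trimmed program of Barik et al. (2024). Take $n_0=\lceil Ln_{\rm stat}\rceil$ pairs, put $k=\lfloor\eta n_0/2\rfloor$, and solve
$$\min_{\substack{A\in\mathcal R,\ \|A\|_F^2\le4\mu\\S\subset[n_0],\ |S|=k}}\ \sum_{i\in S}\Big(\tfrac12\|A\|_F^2-x_i^\top Ay_i\Big).\tag{5}$$

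**Proposition 2.** Let $\mu\ge C\log(1/\eta)$ and $n\ge Cn_{\rm stat}$. Run line 5 with this $n_0$, starting from a global minimizer of (5). The squared error is at most $Cdr/(\eta n)$ with probability at least $1-Ce^{-d}\log n$.

Low-degree polynomials are a standard model for the limits of efficient estimation (Schramm and Wein, 2022). They cannot match Proposition 2.

**Theorem 2.** Let $d\ge C$, $\mu\le cr$, $D\ge2$ and $D\log(nd)\le cd$. Suppose that
$$\lambda:=\frac{\max\{n,\eta^{-2}\}}{n_{\rm comp}}\le cD^{-14}.$$
There is a prior on $\mathcal K$ under which every estimator $f$ whose entries are polynomials of degree at most $D$ in the data satisfies
$$\mathbb E\|f-K\|_F^2\ge(1-C\lambda-e^{-cd})\,\mathbb E\|K\|_F^2.$$

Take $D=\mathrm{polylog}(d)$, $\mu\le d/\mathrm{polylog}(d)$ and $n$ polynomial in $d$. Then, below $n_{\rm comp}/\mathrm{polylog}(d)$ pairs, these estimators do essentially no better than the zero matrix. Both branches of the minimum in (2) are therefore sharp for this class of algorithms, up to polylogarithmic factors.

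## 8 Conclusion

Alternating filtering learns the alignment from $O(n_{\rm stat}+n_{\rm comp})$ pairs. It needs no accurate initial teacher. It reaches the known-label rate once a matched pair carries order $\log(1/\eta)$ mutual information. Together with the two lower bounds, this answers Problem 1.

Some limits remain. Theorem 2 concerns low-degree polynomials rather than all polynomial-time algorithms, and it does not cover $\mu$ within a polylogarithmic factor of $d$. Both lower bounds assume $\mu\le cr$. The exponents in Proposition 1 and (3) differ by a constant factor, which matters when $\mu\lesssim\log(1/\eta)$. Finally, the algorithm takes $\eta$, $r$ and $\mu$ as inputs.

## References

- Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm. *Annals of Statistics*.
- Barik, A., Krishna, A., and Tan, V. Y. F. (2024). A sample efficient alternating minimization-based algorithm for robust phase retrieval. arXiv:2409.04733.
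- Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Dekel, Y., Gurel-Gurevich, O., and Peres, Y. (2014). Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*.
- Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.
- Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- Fang, A., et al. (2024). Data filtering networks. *ICLR*.
- Gadre, S. Y., et al. (2023). DataComp: In search of the next generation of multimodal datasets. *NeurIPS*.
- Hotelling, H. (1936). Relations between two sets of variates. *Biometrika*.
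- Ma, Z., and Li, X. (2020). Subspace perspective on canonical correlation analysis. *Bernoulli*.
- Nakada, R., Gulluk, H. I., Deng, Z., Ji, W., Zou, J., and Zhang, L. (2023). Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS*.
- Pareek, D., Oh, S., and Du, S. S. (2025). Understanding the gain from data filtering in multimodal contrastive learning. *NeurIPS*.
- Radford, A., et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.
- Schramm, T., and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.
- Shen, Y., and Sanghavi, S. (2019). Learning with bad training data via iterative trimmed loss minimization. *ICML*.
- Slawski, M., Ben-David, E., and Li, P. (2020). Two-stage approach to multivariate linear regression with sparsely mismatched data. *JMLR*.

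## Appendix A: Proof of Theorem 1

Each call to Algorithm 1 uses fresh pairs, so we may condition on its teacher and reference. We fix three large absolute constants in the order $E_0,\mu_0,L$. The constants in Lemmas 1 and 2 do not depend on them. Lemmas 6–9 are stated in Appendix B.

### A.1 Proof of Lemma 1

Under $G_0$ the score has mean zero, so $w=1$ requires a deviation of at least $\mu/2$. Under $G_K$ its mean is at least $3\mu/4$, so $w=0$ requires a deviation of at least $\mu/4$. For $t\ge\mu/4$, the margin condition gives $\min\{t^2/\|A\|_F^2,\,t/\|A\|\}\ge E/16$. Now apply Lemma 6. ∎

### A.2 Proof of Lemma 2

Since $P_K-P_R=\eta(G_K-G_R)$,
$$\mathbb EM=R+(K-\Phi(K))-(R-\Phi(R))=K+B.$$

**(a)** Fix unit vectors $u,v$ and let $Z=w\cdot(u^\top x)(v^\top y)$. Under any $G_H$, Cauchy–Schwarz gives $\mathbb E|Z|^p\le(2p-1)!!\le2^pp!$. Under $G_0$, Cauchy–Schwarz and independence give $\mathbb E|Z|^p\le G_0(w=1)^{1/2}2^pp!$. Hence $\mathbb E|Z|^p\le q\,2^pp!$ under both $P_K$ and $P_R$.

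Apply Lemma 7 to each of the two averages, with deviation parameter $Cd$. Take a union bound over $u$ and $v$ in a $1/4$-net of the sphere of size at most $9^d$. This gives $\eta\|N\|\le C(\sqrt{qd/m}+d/m)$.

**(b)** Let $Z=w\cdot x^\top Ky$. By Lemma 6, the $L^p$ norm of $x^\top Ky$ is at most $Cp\mu$ under $G_K$ and at most $Cp\sqrt\mu$ under $G_0$. Arguing as in (a), under both $P_K$ and $P_0$,
$$\mathbb E|Z|^p\le p!\,(C\mu)^{p-2}\,C(\eta\mu^2+q\mu).$$
Lemma 7 with deviation parameter $\sqrt d$ gives
$$\frac{|\langle N,K\rangle|}{\mu}\le C\Big(\frac{\sqrt d}{\eta m}+\frac{q\sqrt d}{\eta^2m\mu}\Big)^{1/2}+\frac{C\sqrt d}{\eta m}.$$
The claim follows from $\sqrt d\le\eta m$ and $\sqrt d\le d^2/\mu$.

**(c)** Here $K+B=(\mathbb E_{G_K}-\mathbb E_{G_0})[w\,xy^\top]$. Each expectation has operator norm at most one, by Cauchy–Schwarz. If $w\equiv1$, then $\Phi\equiv0$.

For the last claim, let $\|H\|_F=1$. By Lemma 6, $x^\top Hy$ has $L^2$ norm at most $C\sqrt\mu$ under both laws. Also $\Phi(0)=-\mathbb E_{G_0}[w\,xy^\top]$. Therefore
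$$|\langle B,H\rangle|\le C\sqrt\mu\,\big(G_0(w=1)^{1/2}+G_K(w=0)^{1/2}\big),$$
and Lemma 1 completes the proof. ∎

### A.3 Proof of Lemma 3

We use throughout that $n_0\ge Ln_{\rm stat}\ge Ld/\eta$.

**Case $r\mu\le d$.** Here $n_{\rm comp}=dr/(\eta^2\mu)$ and line 4 is unfiltered. Lemmas 2 and 8 give
$$\|K_0-K\|_F^2\le Cdr/(\eta^2n_0)\le C\mu/L.$$

**Case $r\mu>d$.** Here $n_{\rm comp}=d^2/(\eta^2\mu^2)$. Let $A_t$ be the output of round $t$ of line 3, and let $m_t$ be its batch size. For $t\le T$ we have $2^t\le2\Lambda$. Consequently,
$$2^t\le2\log(e/\eta),\qquad2^t\le2\log(e\mu)\le4\sqrt d.\tag{6}$$

We prove by induction that $A_t$ has margin $E_02^t$. Take $E_0\ge2/c_1$. The filter used in round $t$ satisfies $q\le\eta+3e^{-2^t}$. This is immediate for $t=0$. For $t\ge1$ it follows from Lemma 1 and the induction hypothesis.

Since $d/m_t\le\eta2^t$,
$$h_t:=\frac{d^2(q+d/m_t)}{\eta^2m_t\mu^2}\le\frac{2^t}L\big(3e^{-2^t}+2\eta2^t\big)\le\frac C{L2^t}.$$
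The last step uses $4^te^{-2^t}\le C$ and, by (6), $\eta8^t\le C$. Inequality (6) also gives $\sqrt d/(\eta m_t)\le4/L$.

Lemma 2(a) gives $\|N\|^2\le C\mu^2h_t/d$, and hence $\|N\|_F^2\le C\mu^2h_t$. Combining this with parts (b) and (c),
$$\langle A_t,K\rangle\ge\mu\big(1-Ce^{-c_1E_0}-C/\sqrt L\big),$$
$$\|A_t\|_F^2\le C\mu+\frac{C\mu^2}{L2^t},\qquad\|A_t\|\le2+\frac{C\mu}{\sqrt{Ld\,2^t}}.$$
Choose $E_0$ large. Then choose $\mu_0$ so that $\mu\ge CE_0\log(e\mu)$ for all $\mu\ge\mu_0$. Finally choose $L$ large. By (6), the inner product is at least $3\mu/4$, the squared Frobenius norm is at most $\mu^2/(E_02^t)$, and the operator norm is at most $\mu/(E_02^t)$. This closes the induction.

The teacher in line 4 therefore has margin at least $E_0\Lambda$. Its filter has $q\le\eta+2e^{-2\Lambda}\le2\eta+1/\mu$. By Lemmas 2 and 8,
$$\|K_0-K\|_F^2\le\frac{Cdr(\eta+1/\mu)}{\eta^2n_0}+Ce^{-2c_1E_0}\mu\le C\Big(\frac1L+e^{-2c_1E_0}\Big)\mu.$$
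For the term with $1/\mu$ we used $n_0\ge Ln_{\rm comp}$ and $r\le d$. In both cases the bound is at most $\mu/100$. ∎

### A.4 Proof of Lemma 4

Let $A_s=(1-s)A+sK$ for $s\in[0,1]$. The hypotheses give $\langle A,K\rangle\ge0.9\mu$ and $0.81\mu\le\|A\|_F^2\le5\mu$. Thus $A$ has margin $\mu/5$ for every $A_s$. Lemma 1 gives $G_{A_s}(w=0)^{1/2}\le2e^{-c_1\mu/5}$. For large $\mu_0$ it also gives $q\le q_*$.

Let $\Gamma_s\succeq0.1I$ be the covariance of $G_{A_s}$. The derivative in $s$ of its log-density at $z=(x,y)$ is
$$\psi_s(z)=\tfrac12z^\top\Gamma_s^{-1}\dot\Gamma_s\Gamma_s^{-1}z-\tfrac12\operatorname{tr}(\Gamma_s^{-1}\dot\Gamma_s).$$
This is a centered Gaussian quadratic form. By Lemma 6, its $L^4$ norm is at most $C\|\dot\Gamma_s\|_F\le C\|A-K\|_F$.

Keep the filter fixed and let $\|H\|_F=1$. Hölder's inequality with exponents $2,4,4$ gives
$$\Big|\frac d{ds}\langle\Phi(A_s),H\rangle\Big|=\big|\mathbb E_{G_{A_s}}[(1-w)(x^\top Hy)\psi_s]\big|\le Ce^{-c_1\mu/5}\sqrt\mu\,\|A-K\|_F.$$
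Integrate over $s$. For large $\mu_0$, we have $Ce^{-c_1\mu/5}\sqrt\mu\le e^{-c_2\mu}$. ∎

### A.5 Proof of Lemma 5

Put $\delta_j=\|K_j-K\|_F$, $v^2=drq_*/(\eta^2n_0)$ and $\gamma=2e^{-c_2\mu}\le1/2$. Whenever $\delta_{j-1}\le\sqrt\mu/10$, Lemmas 2(a), 4 and 8 give
$$\delta_j\le\gamma\delta_{j-1}+Cv2^{-j/2}.$$
By (4), $Cv\le\sqrt\mu/20$ for large $L$. So $\delta_j\le\sqrt\mu/10$ in every round. Summing the recursion,
$$\delta_J\le2\gamma\sqrt\mu\,2^{-J}+Cv2^{-J/2}.$$
The upper bound on $n_0$ in (4) gives $v^2\ge\mu e^{-c_2\mu}/(3L)$, so $\gamma\sqrt\mu\le2\sqrt{3L}\,v$. Since $L$ is an absolute constant and $2^J\ge n/(8n_0)$, the claim follows. ∎

### A.6 Completing the Proof

If $\mu<\mu_0$, Lemmas 2 and 8 bound the squared error by $Cdr/(\eta^2n)$. This implies (3), because $e^{-c\mu}$ is bounded below.

Now let $\mu\ge\mu_0$. Lines 3 and 4 use at most $4n_0$ pairs. Line 5 uses $(2^{J+1}-2)n_0$ pairs. The total is at most $n$.

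The two bounds on $n_0$ in (4) follow from (2). For the remaining condition,
$$\frac{drq_*}{\eta^2n_0}\le\frac\mu L+\frac\mu L\,e^{-c_2\mu}\max\Big\{1,\frac{r\mu}d\Big\}\le\frac{2\mu}L.$$
Apply Lemmas 3 and 5. There are $O(\log n)$ calls in all, which gives the failure probability and the running time. ∎

### A.7 Proof of Corollary 1

**(a)** For $R=0$, form each negative from the $x$ of one unused pair and the $y$ of another. Its law is the product of the marginals, and the sample cost triples. The proofs of Lemmas 1–3 with $R=0$ use only $\Sigma_x,\Sigma_y\preceq I$. The case $\mu<\mu_0$ is unchanged, with batch size $\lfloor n/3\rfloor$.

Otherwise, replace line 5 by $\Pi(\mathrm{CONTRAST}(K_0,0,\lfloor n/6\rfloor))$. The teacher $K_0$ has margin $\mu/5$, as in A.4. Lemmas 1, 2 and 8 give (3) with the additional term $C\mu e^{-2c_1\mu/5}\le Ce^{-c\mu}$.

**(b)** Use half of the data to compute the top $r$ eigenvectors $\hat U,\hat V$ of the two marginal sample covariances. Each population covariance has eigengap $1/2$. By Gaussian covariance concentration and the Davis–Kahan theorem, both projectors have operator error at most $C\sqrt{d/n}\le0.01$, with probability at least $1-Ce^{-d}$.

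The remaining projected pairs $(\hat U^\top x,\hat V^\top y)$ satisfy part (a) in dimension $r$, with $\mu=r/8$ and target $\hat U^\top K\hat V$. Estimate this target and map it back. The projections add Frobenius error at most $C\sqrt{dr/n}$. The exponential terms are absorbed because $r\ge C\log n$ and $n\ge\eta^{-2}$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 6 (Hanson–Wright; Rudelson and Vershynin, 2013).** If $g$ has independent standard Gaussian or Rademacher coordinates, then
$$\mathbb P(|g^\top Qg-\operatorname{tr}Q|\ge t)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
In particular, $\|g^\top Qg-\operatorname{tr}Q\|_{L^p}\le Cp\|Q\|_F$.

We apply this to $\sum_{i\le k}x_i^\top Ay_i$, for independent centered Gaussian pairs with marginal covariances at most $I$. Each joint covariance is at most $2I$. The sum is therefore a quadratic form with $\|Q\|_F^2\le2k\|A\|_F^2$ and $\|Q\|\le\|A\|$.

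**Lemma 7 (Bernstein; Boucheron, Lugosi and Massart, 2013, Theorem 2.10).** Suppose $\mathbb E|Z|^p\le p!\,vb^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-u}$, the average of $m$ independent copies of $Z$ is within $C(\sqrt{vu/m}+bu/m)$ of $\mathbb EZ$.

**Lemma 8.** If $K\in\mathcal R$ and $M=K+B+N$, then
$$\|\Pi(M)-K\|_F\le2\|B\|_F+2\sqrt{2r}\,\|N\|.$$

*Proof.* The matrix $H=\Pi(M)-K$ has rank at most $2r$. Optimality gives
$$\|H\|_F^2\le2\langle H,B+N\rangle\le2\|H\|_F\big(\|B\|_F+\sqrt{2r}\,\|N\|\big).\qquad∎$$

**Lemma 9 (Schramm and Wein, 2022, Theorem 2.2).** Let $(\theta,X)$ have finite moments, with $\theta$ a scalar. Let $Y=X+W$, where $W$ is an independent standard Gaussian vector. For a multi-index $\alpha$, let $\kappa_\alpha$ be the joint cumulant of $\theta$ and $\alpha_i$ copies of each $X_i$. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-\theta)^2\ge\mathbb E\theta^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$

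We also use the standard fact that a uniform $d\times r$ sign matrix with $r\le d$ has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$.

## Appendix C: Proofs of Propositions 1 and 2

### C.1 Proof of Proposition 1

**Divergence bound.** Let $K,K'$ have operator norm at most $1/2$ and Frobenius norm at most $2\sqrt\mu$. We claim that
$$\mathrm{KL}(P_K\|P_{K'})\le C\min\{\eta,\eta^2e^{C\mu}\}\,\|K-K'\|_F^2.\tag{7}$$

If the label is revealed, the divergence is $\eta\,\mathrm{KL}(G_K\|G_{K'})$. This is at most $C\eta\|K-K'\|_F^2$, since both covariances have spectrum in $[1/2,3/2]$. Hiding the label cannot increase it.

For the second bound, let $\ell_K=dG_K/dG_0$. Since $P_{K'}\ge G_0/2$,
$$\mathrm{KL}(P_K\|P_{K'})\le\chi^2(P_K\|P_{K'})\le2\eta^2\|\ell_K-\ell_{K'}\|^2_{L^2(G_0)}.$$
A Gaussian integral gives $\langle\ell_K,\ell_{K'}\rangle=\det(I-K^\top K')^{-1}$. Take $A$ on the segment from $K$ to $K'$, and let $\|H\|_F=1$. The function
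$$F(s,t)=\det\big(I-(A+sH)^\top(A+tH)\big)^{-1}$$
is analytic for complex $|s|,|t|\le1/4$. There $|F|\le e^{C(1+\mu)}$, by the inequality $|\log\det(I-W)|\le\|W\|_*/(1-\|W\|)$, where $\|\cdot\|_*$ is the nuclear norm. Cauchy's estimate yields
$$\|\partial_H\ell_A\|_{L^2(G_0)}^2=\partial_s\partial_tF(0,0)\le Ce^{C\mu}.$$
Integrating along the segment proves (7).

**Packing.** At least half of all $\omega\in\{\pm1\}^{r\times d}$ have $\|\omega\|\le C\sqrt d$. A Hamming ball of radius $dr/4$ contains at most a fraction $e^{-dr/8}$ of the cube. A greedy choice therefore gives $e^{dr/8}/2$ such matrices at mutual Hamming distance at least $dr/4$.

For $\delta\le\sqrt\mu/2$, let the first $r$ rows of $K_\omega$ be
$$\tfrac32\sqrt{\mu/r}\;[\,I_r\ \ 0\,]+\delta\omega/\sqrt{dr},$$
and let its other rows be zero. Since $\mu\le cr$, we have $\|K_\omega\|\le1/2$ and $K_\omega\in\mathcal K$. Mutual Frobenius distances lie in $[\delta,2\delta]$.

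Choose
$$\delta^2=c\min\Big\{\mu,\ \frac{dr}{n\min\{\eta,\eta^2e^{C\mu}\}}\Big\}.$$
By (7) and Fano's inequality, every estimator has error at least $\delta/2$ with probability at least $1/2$ for some $\omega$. With revealed labels, use only the first divergence bound. ∎

### C.2 Proof of Proposition 2

With probability at least $1-e^{-d}$, at least $k$ of the $n_0$ pairs are matched. Condition on such labels.

Define the norm $\|A\|_\circ=\max\{\|A\|,\|A\|_F/(2\sqrt\mu)\}$. Let $\mathcal B$ consist of the matrices of rank at most $r$ in its unit ball. Cover both singular frames to accuracy $1/12$ in operator norm, and cover the singular values to accuracy $1/12$ in $\|\cdot\|_\circ$. This gives a $1/4$-net of $\mathcal B$ of size $e^{Cdr}$. Each approximation error is a sum of two elements of $\mathcal B/4$. Hence the supremum of the modulus of a linear functional over $\mathcal B$ is at most twice its maximum over the net.

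Apply Lemma 6 with a union bound over the net and all sets of size $k$. With $u=C(k\log(1/\eta)+dr)$ and probability at least $1-e^{-d}$,
$$\sup_{A\in\mathcal B,\,|S|=k}\Big|\sum_{i\in S}\big(x_i^\top Ay_i-\sigma_i\langle A,K\rangle\big)\Big|\le C(\sqrt{k\mu u}+u)\le\frac{k\mu}{400}.$$
The last step uses $\mu\ge C\log(1/\eta)$ and $k\mu\ge Ldr/4$.

Let $(\hat A,\hat S)$ minimize (5), and let $\phi\in[0,1]$ be the matched fraction of $\hat S$. Compare it with $K$ and any $k$ matched pairs. This gives
$$\tfrac12\|\hat A\|_F^2+\tfrac12\|K\|_F^2-\phi\langle\hat A,K\rangle\le\mu/200.$$
It follows that $\langle\hat A,K\rangle>0$, so we may replace $\phi$ by one. Thus $\|\hat A-K\|_F\le\sqrt\mu/10$.

Since $q_*\le2\eta$, condition (4) holds. Lemma 5 completes the proof. ∎

## Appendix D: Proof of Theorem 2

We use the cumulant method of Schramm and Wein (2022). Even, Giraud and Verzelen (2024) make a related calculation for clustering.

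### D.1 The Prior

Let $U,V\in\{\pm1\}^{d\times r}$ be independent and uniform. Put $\rho^2=2\mu/r$ and $K^\circ=(\rho/d)UV^\top$. The prior is the law of $K^\circ$ conditioned on
$$\mathcal E=\{\|K^\circ\|\le1/2,\ \mu\le\|K^\circ\|_F^2\le4\mu\}.$$

We have $\mathbb P(\mathcal E^c)\le Ce^{-cd}$. Indeed, $\|U\|,\|V\|\le C\sqrt d$ implies the first condition, because $\mu\le cr$. Given such a $U$, the quantity $\|UV^\top\|_F^2$ is a quadratic form in $V$ with mean $d^2r$. Its matrix has operator norm at most $Cd$ and squared Frobenius norm at most $Cd^3r$. By Lemma 6, the second condition fails with probability at most $2e^{-cdr}$.

### D.2 Reduction to Cumulants of the Hidden Variables

Fix an entry $\theta=K_{j_0k_0}$. Given $(K,\sigma)$, the data vector $Z$ is Gaussian with covariance at least $I/2$. So we may write $\sqrt2Z=X+W$, with $W$ standard Gaussian and independent of $(\theta,X)$. Adding $W$ does not change joint cumulants that include $\theta$.

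Let $\kappa_\alpha$ now denote the cumulants of $\theta$ with the coordinates of $Z$. By Lemma 9, a polynomial of degree $D$ improves on $\mathbb E\theta^2$ by at most
$$\Delta:=\sum_{|\alpha|\le D}2^{|\alpha|}\kappa_\alpha^2/\alpha!.$$

As formal power series,
$$\log\mathbb Ee^{t\theta+\sum_i(a_i^\top x_i+b_i^\top y_i)}=\tfrac12\sum_i(\|a_i\|^2+\|b_i\|^2)+\log\mathbb Ee^{t\theta+\sum_{i,j,k}a_{ij}b_{ik}\sigma_iK_{jk}}.$$
For a sequence $\mathbf e=((i_p,j_p,k_p))_{p=1}^m$, define
$$\kappa(\mathbf e)=\operatorname{cum}(\theta,\sigma_{i_1}K_{j_1k_1},\dots,\sigma_{i_m}K_{j_mk_m}).$$
Write $\mathbf e\to\alpha$ if $\prod_pa_{i_pj_p}b_{i_pk_p}$ is the monomial indexed by $\alpha$.

Compare the terms linear in $t$. They show that $\kappa_\alpha=0$ for odd $|\alpha|$, and that for $|\alpha|=2m$,
$$\kappa_\alpha=\frac{\alpha!}{m!}\sum_{\mathbf e\to\alpha}\kappa(\mathbf e).$$
A sequence $\mathbf e\to\alpha$ is determined by an ordering of the $a$-factors and an ordering of the $b$-factors. There are thus at most $(m!)^2/\alpha!$ such sequences. Cauchy–Schwarz gives
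$$\Delta\le\sum_{m\le D/2}4^m\sum_{|\mathbf e|=m}\kappa(\mathbf e)^2.\tag{8}$$

Put $\nu=m+1$. We use the formula
$$\operatorname{cum}(\zeta_0,\dots,\zeta_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{p\in S}\zeta_p,\tag{9}$$
where $\pi$ runs over set partitions. The absolute values of its coefficients sum to at most $\nu^\nu$.

Let $\kappa^\circ(\mathbf e)$ be the cumulant under the unconditioned law of $K^\circ$. All the variables involved are bounded by $\rho\le1$. So (9) gives
$$|\kappa(\mathbf e)-\kappa^\circ(\mathbf e)|\le2\rho\,\nu^{\nu+1}\,\mathbb P(\mathcal E^c).$$
There are $(nd^2)^m$ sequences of length $m$, and $D\log(nd)\le cd$. Hence (8) becomes
$$\Delta\le2\sum_{m\le D/2}4^m\sum_{|\mathbf e|=m}\kappa^\circ(\mathbf e)^2+\frac{\mu e^{-cd}}{d^2}.\tag{10}$$

### D.3 Bounding the Cumulants

By multilinearity,
$$\kappa^\circ(\mathbf e)=\Big(\frac\rho d\Big)^\nu\sum_{l_0,\dots,l_m\in[r]}\operatorname{cum}(\zeta_0,\dots,\zeta_m),$$
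where $\zeta_0=U_{j_0l_0}V_{k_0l_0}$ and $\zeta_p=\sigma_{i_p}U_{j_pl_p}V_{k_pl_p}$ for $p\ge1$. Let $s$ be the number of distinct samples $i_p$. Let $g$ be the number of distinct columns $l_p$. A nonzero summand has three properties.

1. *Parity.* Every entry of $U$ and of $V$ occurs an even number of times, by sign symmetry. Thus $\nu$ is even and $g\le\nu/2$. Each of $(j_p)_{p=0}^m$ and $(k_p)_{p=0}^m$ takes at most $\nu/2$ values.
2. *Connectivity.* Form a graph on the $g$ columns and $s$ samples, with an edge from $l_p$ to $i_p$ for each $p\ge1$. If it is disconnected, the $\zeta_p$ split into two independent nonempty families and the cumulant vanishes. Thus $g+s\le\nu$.
3. *Size.* Every product of moments in (9) has modulus at most $\eta^s$. So the summand has modulus at most $\eta^s\nu^\nu$.

Put $g_s=\min\{\nu/2,\nu-s\}\ge1$. At most $r^{g_s}\nu^\nu$ choices of columns contribute, so
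$$|\kappa^\circ(\mathbf e)|\le(\rho/d)^\nu\eta^sr^{g_s}\nu^{2\nu}.$$
The indices $j_0,k_0$ are fixed. By parity, at most $n^sd^{\nu-2}\nu^{3\nu}$ sequences with $s$ distinct samples contribute.

Let $\tau=\max\{n\eta^2,1\}$. Since $s\le\nu-g_s$,
$$\sum_{|\mathbf e|=m}\kappa^\circ(\mathbf e)^2\le\frac{\nu^{7\nu}}{d^2}\sum_{s=1}^m\Big(\frac{\rho^2}d\Big)^\nu\tau^{\nu-g_s}r^{2g_s}=\frac{\nu^{7\nu}}{d^2}\sum_{s=1}^m\lambda_1^{\nu-2g_s}\lambda_2^{g_s},$$
where
$$\lambda_1=\frac{2\mu\tau}{dr},\qquad\lambda_2=\frac{4\mu^2\tau}{d^2}.$$
These two quantities correspond to the two branches of $n_{\rm comp}$. Both are at most $4\lambda\le1$. Also $\lambda_2\le4\mu\lambda$, because $r\le d$. Since $1\le g_s\le\nu/2$, each term in the last sum is at most $4\mu\lambda(4\lambda)^{\nu/2-1}$.

Substitute this into (10), using $\nu4^\nu\le8^\nu$ and $\nu\le D$:
$$d^2\Delta\le C\mu\lambda\sum_{\substack{2\le\nu\le D\\\nu\text{ even}}}\nu^{14}\,(256D^{14}\lambda)^{\nu/2-1}+\mu e^{-cd}.$$
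If $\lambda\le D^{-14}/512$, the series is bounded by an absolute constant. Sum over the $d^2$ entries of $K$ and use $\mathbb E\|K\|_F^2\ge\mu$. This gives
$$\mathbb E\|f-K\|_F^2\ge(1-C\lambda-e^{-cd})\,\mathbb E\|K\|_F^2.\qquad∎$$
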